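# Memory Recall with Lingering Cues: Exact Exponents and a Transition to Complete Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic search on a random symmetric similarity matrix recalls about $\sqrt{3\pi L/2}$ of $L$ items. The search remembers the previous item in order to exclude it, but does not let it influence the choice among the other items. We remove this assumption and solve the model for independent Gaussian similarities as $L\to\infty$. If the previous item enters the cue with relative weight $\lambda$, where $0<|\lambda|<1$, typical recall is $L^{\alpha(\lambda)+o(1)}$ with an explicit exponent. There are three phases, and the largest exponent, $1/\sqrt3$, occurs at a negative weight. We also solve the model for a cue of any fixed number $m\ge2$ of items, provided the weights do not grow in magnitude with age and at least the last $2m$ items are excluded. Above an explicit threshold the search then recalls the entire list with probability tending to one. In this class of models four items in the cue can be enough, and three cannot.

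Keywords: Free recall, Adaptation, Compound cue, Tourist walk, Phase transition

---

People who try to recall a long list retrieve only a small part of what they have stored. Naim, Katkov, Romani and Tsodyks (2019) explained this by a search that moves from each item to the most similar one, excluding the item just left. For a random symmetric similarity matrix, the search falls into a cycle after recalling on average

$$\sqrt{3\pi L/2}\tag{1}$$

of the $L$ items in memory, in agreement with their experiments. The same process is known in physics as the tourist walk with memory two (Lima et al., 2001). Terçariol and Martinez (2008) derived the limiting distribution of its range on such a matrix.

In the model of Naim et al., similarities are overlaps between neuronal ensembles. This raises a question about the exclusion rule. Suppose the previous item is excluded because its neurons are fatigued. Every other item shares some of those neurons, so it should be suppressed in proportion to its overlap with the previous item. If those neurons retain some activity, the other items should instead be primed. Either way, the previous item becomes part of the cue. What happens to Eq. (1), and can this effect make recall complete?

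Cues made of several items are familiar from probabilistic models and from experiments (Raaijmakers and Shiffrin, 1981; Howard and Kahana, 2002; Lohnas and Kahana, 2014). Adaptation also drives recall in some network simulations (Boboeva et al., 2021). To our knowledge, the capacity of the deterministic search with such cues has not been determined.

The process studied here has two ingredients:

- The similarities $S_{ij}=S_{ji}$, $i<j$, are independent standard Gaussians. This is the limit of standardized overlaps when the number of neurons tends to infinity and the fraction of active neurons then tends to zero.
- After $m$ distinct, uniformly random initial items, the next item $x_t$ maximizes
$$\sum_{d=1}^m w_d\,S_{x_{t-d},\,j}\tag{2}$$
over all items $j$ other than the last $k$ recalled.

The integers $k\ge m\ge2$ and the weights are fixed as $L\to\infty$. The weights may have either sign, and satisfy

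$$|w_1|\ge\dots\ge|w_m|>0,\qquad \sum_d w_d^2=1.\tag{3}$$

Let $R$ be the number of distinct items ever recalled. The original model corresponds to $k=2$ with all the weight on the current item.

It helps to begin with a heuristic count. There are about $L^m$ cues. If different cues had independent successors, the search would run for about $L^{m/2}$ steps. But cues with common items tend to choose the same successor.

Suppose the last $i$ items agree with an earlier stretch of the trajectory. The two sets of inputs in Eq. (2) then have correlation $r_i=w_1^2+\dots+w_i^2$, with $r_0=0$. They select the same item with probability about $L^{-(1-r_i)/(1+r_i)}$. The same Gaussian estimate underlies the sparseness-dependent exponent of Romani et al. (2013). Repeating a whole cue takes $m$ such coincidences in succession, and $T$ steps offer about $T^2$ opportunities. This suggests that recall lasts about $L^\gamma$ steps, where

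$$\gamma=\frac12\sum_{i=0}^{m-1}\frac{1-r_i}{1+r_i}.\tag{4}$$

Symmetry creates a second way to get trapped. Each item was selected through its similarity to its predecessors, and these same similarities can pull the search back into a short cycle. With the original exclusion rule the two mechanisms compete.

**Theorem 1.** *Let $m=k=2$ and $(w_1,w_2)=(1,\lambda)/\sqrt{1+\lambda^2}$, with $0<|\lambda|<1$. Then $\ln R/\ln L$ converges in probability to*

$$\alpha(\lambda)=\min\left\{\frac1{1+2\lambda^2},\ \frac{1+\lambda^2}{2+\lambda^2},\ \frac{(1-\lambda)^4}{1+\lambda^4}\right\}.\tag{5}$$

*Let $\lambda_-=-\sqrt{(\sqrt3-1)/2}\approx-0.605$, and let $\lambda_+\approx0.156$ be the point of $(0,1)$ where the last two terms agree. With probability tending to one, the final cycle has the following length.*

| Range | Exponent | Length of the final cycle |
|---|---|---|
| $-1<\lambda<\lambda_-$ | $1/(1+2\lambda^2)$ | $4$ |
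| $\lambda_-<\lambda<\lambda_+$, $\lambda\ne0$ | $(1+\lambda^2)/(2+\lambda^2)$ | $L^{\alpha+o(1)}$ |
| $\lambda_+<\lambda<1$ | $(1-\lambda)^4/(1+\lambda^4)$ | $3$ |

The middle term is $\gamma$. A weak trace of either sign therefore raises the exponent above $1/2$. Priming raises it only to about $0.506$, after which cycles of three items drive it toward zero. Suppression does better and reaches the maximum, $\alpha(\lambda_-)=1/\sqrt3$.

A longer exclusion period removes the advantage of short cycles.

**Theorem 2.** *Let the weights satisfy Eq. (3), and let $k\ge2m$. If $\gamma\le1$, then $\ln R/\ln L\to\gamma$ in probability. If $\gamma>1$, then $\Pr(R=L)\to1$.*

Since $r_i\ge i/m$, the largest $\gamma$ for a given $m$ comes from weights of equal magnitude. Its values for $m=2,3,4$ are

$$\frac23,\qquad\frac{17}{20},\qquad\frac{109}{105}.$$

Under the assumptions of Theorem 2, four is thus the smallest cue size that permits complete recall. An arbitrarily weak trace also suffices if it lasts long enough. For weights proportional to $(1,\lambda,\dots,\lambda)$,

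$$2\gamma-1=\sum_{j=1}^{m-1}\frac{j\lambda^2}{2+(2m-2-j)\lambda^2},$$

so the threshold is at $m\sim2/|\lambda|$ as $\lambda\to0$. Both theorems are proved in the Supplemental Material.

## Discussion

Sublinear recall does not follow from determinism and random similarities alone. On the same matrix, the search can stop after a small power of $L$ or retrieve every item, depending on how it treats the last few. Complete recall requires no noise, no restarts and no record of all the items already retrieved.

The results also suggest a reason for the robustness of the square-root law. Near $\lambda=0$ the exponent is $\frac12+\frac{\lambda^2}4+O(\lambda^4)$, so a weak trace has no first-order effect on it. Stronger traces have distinct signatures. Priming ends recall in a loop of three items, and strong suppression ends it in a loop of four.

The theorems concern typical recall from very long lists. They give no prefactors, and we have not compared them with experimental data. Unlike Eq. (1), they rely on the Gaussian form of the similarities, because Eq. (2) adds similarities instead of only ranking them. Exclusion periods $m\le k<2m$, other than $m=k=2$, remain open.

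## References

- Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th ed. Wiley.
- Boboeva, V., Pezzotta, A. and Clopath, C. (2021). Free recall scaling laws and short-term memory effects in a latching attractor network. *PNAS* 118.
- Howard, M. W. and Kahana, M. J. (2002). A distributed representation of temporal context. *J. Math. Psychol.* 46.
- Lima, G. F., Martinez, A. S. and Kinouchi, O. (2001). Deterministic walks in random media. *Phys. Rev. Lett.* 87.
- Lohnas, L. J. and Kahana, M. J. (2014). Compound cuing in free recall. *J. Exp. Psychol. Learn. Mem. Cogn.* 40.
- Naim, M., Katkov, M., Romani, S. and Tsodyks, M. (2019). Fundamental law of memory recall. arXiv:1905.02403.
- Raaijmakers, J. G. W. and Shiffrin, R. M. (1981). Search of associative memory. *Psychol. Rev.* 88.
- Romani, S., Pinkoviezky, I., Rubin, A. and Tsodyks, M. (2013). Scaling laws of associative memory retrieval. *Neural Comput.* 25.
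- Terçariol, C. A. S. and Martinez, A. S. (2008). The influence of memory in deterministic walks in random media: analytical calculation within a mean field approximation. arXiv:0806.2557.

# Supplemental Material

## Methods

The search keeps reusing the same matrix, and in the complete-recall phase it uses every row. We first show that a step through suitably unused entries is nearly as unpredictable as a uniform choice. We then show that such steps are never far apart. This reduces the lower bounds to finite quadratic minimizations. The upper bounds follow from a switching argument that plants the minimizers in the matrix.

### Recall model

We treat the two theorems together.

- **Case A** is Theorem 1. Write $(w_1,w_2)=(a,b)$, $\beta_3=(1-\lambda)^4/(1+\lambda^4)$, $\beta_4=1/(1+2\lambda^2)$ and $\alpha=\min(\gamma,\beta_3,\beta_4)$. Note that $\beta_3>1$ for $\lambda<0$, and $\beta_4>\beta_3$ for $\lambda>0$.
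- **Case B** is Theorem 2. Put $\alpha=\min(\gamma,1)$.

"Whp" means with probability tending to one. Let $\kappa$ be the first time at which the string of the last $k$ items repeats an earlier string. From then on the search is periodic, so $R\le\kappa$.

Put $Z=S/\sqrt{2\ln L}$. An *entry* is an unordered pair of items, and its value has density proportional to $L^{-z^2}$. For a set $F$ of boundedly many entries, $\Pr(|Z_F|^2\ge Q)\le L^{-Q+o(1)}$.

A *trial* $(t,j)$ consists of a time $t>m$ and a *target* $j$ that is not excluded at that time. Its *cue* is $(x_{t-m},\dots,x_{t-1})$. Its *support* is the set of entries $\{x_{t-d},j\}$, $1\le d\le m$, and its *field* is $\sum_dw_dZ_{x_{t-d},j}$. The winning trial is *step* $t$. The initial items count as steps with empty support.

Let $u=1-(\ln L)^{-1/2}$. For a given cue and excluded set, the fields are independent, and on average $e^{(2+o(1))\sqrt{\ln L}}$ of them exceed $u$. A union bound shows that whp every noninitial step has field at least $u$. Call this event $\mathcal G$. All expected counts below are restricted to $\mathcal G$.

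A trial with support $F$ is *hot* if

$$\sum_{e\in F}\max(Z_e^2,\,1/\ln L)\ge u^2.$$

Every trial with field at least $u$ is hot. A step is *stale* if it shares an entry with a hot trial at an earlier time, and *fresh* otherwise. On $\mathcal G$, fresh steps have disjoint supports.

**Lemma 1.** *Fix $\ell$, times $t_1<\dots<t_\ell$, items $j_1,\dots,j_\ell$, and any set $E$ of entries. Consider the event that $\mathcal G$ holds and each step $t_i$ is fresh, recalls $j_i$ and has support disjoint from $E$. Its conditional probability given $Z_E$ is at most $L^{-\ell+o(1)}$, uniformly. For a single noninitial step that must also have field at least $1+\delta$, the bound is $L^{-(1+\delta)^2+o(1)}$.*

*Proof.* Let $\mathcal A_\ell$ be the event with $\mathcal G$ required only up to time $t_\ell$. Each initial step contributes a factor of at most $1/(L-m)$, so assume $t_\ell>m$. Fix the path $x$ before $t_\ell$, let $F$ be the support of $(t_\ell,j_\ell)$, and condition on everything except $Z_F$.

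Suppose some value of $Z_F$ produces $x$ and $\mathcal A_\ell$. Replace it by any value in $[-(\ln L)^{-1/2},(\ln L)^{-1/2}]^F$, a box of constant probability. No trial along $x$ becomes hot. The earlier trials meeting $F$ were not hot, so their fields stay below $u$. Hence $x$ and $\mathcal A_{\ell-1}$ still occur.

Since $\mathcal A_\ell$ requires the field on $F$ to be at least $u$,

$$\Pr(\mathcal A_\ell,x\mid Z_E)\le L^{-1+o(1)}\Pr(\mathcal A_{\ell-1},x\mid Z_E).$$

Sum over $x$ and use induction. The last claim follows by using the threshold $1+\delta$ for the field on $F$. ∎

### Counting patterns

Define

$$\sigma=\max\Big(|w_1|,\sqrt{1-w_1^2}\Big)<1,\qquad p=\lceil2(1-\sigma)^{-2}\rceil+1,\qquad K=k+m+1,$$

$$C=4(2m+1)+p+p(K+1)(2mK+1).$$

Let $n$ be a constant that is sufficiently large in terms of these. Let $\tau$ be the first time at which the last $n$ steps include $C$ stale ones. Put $T=\lfloor L^\theta\rfloor$, with $\theta$ chosen below, and $T'=\min(T,\tau,\kappa)$.

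A *window* is an interval of times in $[1,T']$ whose first $m$ steps are fresh. These steps are its *entrance*, and the remaining steps are its *body*.

A *pattern* consists of $q\le C+1$ disjoint windows, of total length at most $2n(C+1)$, and at most $C$ *marked* hot trials. We require two things:

- The cue times of each marked trial lie in one window, and its target is recalled in some window.
- The support of each entrance step is disjoint from all other supports in the pattern.

**Lemma 2.** *Assume $\mathcal G$. Take at most $C+1$ intervals in $[1,T']$, with lengths between $m$ and $n$, and at most $C$ hot trials whose cues lie in these intervals. There are disjoint windows of total length at most $2n(C+1)$ such that each interval lies in one of them, and each entrance support avoids all other steps of the windows and all the given trials.*

*Proof.* Extend each interval backward by $n$ steps, stopping at time 1, and take the components of the union. They contain at most $2C(C+1)$ stale steps. Each entry of these steps, or of the given trials, belongs to at most one fresh step. The number of steps unsuitable for an entrance is therefore bounded independently of $n$.

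For large $n$, the first $n$ times of any component not starting at time 1 contain $m$ consecutive suitable steps. Start its window there. A component starting at time 1 uses the initial items as its entrance. ∎

The *type* of a pattern records the window lengths, which positions carry equal items, and the positions and targets of the marked trials. There are finitely many types.

Represent each entrance support by $m$ private coordinates. Let $Q$ be the minimum of $|z|^2$ over assignments $z$ to the entries such that every step has field at least 1 and every marked trial has norm at least 1 on its support. Let $V$ be the number of distinct items in the windows. The *deficit* of the pattern is $D=Q-V$.

**Lemma 3.** *The expected number of patterns of a given type whose starting times lie in a set $\Sigma\subset\mathbb N^q$ is at most $|\Sigma|\,L^{-D+o(1)}$.*

*Proof.* Fix the starting times and choose the items, in at most $L^V$ ways. This fixes the set $E$ of entries of the body steps and marked trials. If the pattern occurs, $(1+o(1))Z_E$ satisfies their constraints. This has probability at most $L^{-(Q-qm)+o(1)}$. Given $Z_E$, Lemma 1 bounds the probability of the entrances by $L^{-qm+o(1)}$. ∎

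Take any $\theta>\alpha$ so close to $\alpha$ that, for every type, $D>q\alpha$ implies $D>q\theta$. If $\alpha<1$, also take $\theta<1$. By Lemma 3, whp

$$D\le q\alpha\le q\quad\text{for every pattern that occurs.}\tag{S1}$$

### Deficits of patterns

Order the windows arbitrarily, and order the steps in each window by time. Place each marked trial after windows containing its cue and its target.

A *return* is a step onto an item already recalled in this order. It is a *self-return* if the item was recalled earlier in the same window. A step is *isolated* if its support avoids all earlier supports. Every step that is not a return is isolated.

Let $H$ be the number of isolated returns, and let $z^0$ be the sum of the coefficient vectors of all isolated steps. These vectors are orthonormal, so every feasible $z$ satisfies

$$|z|^2\ge V+H+|z-z^0|^2.$$

Call a step or marked trial *strained* if $z^0$ has norm at most $\sigma$ on its support. There $z-z^0$ must have norm at least $1-\sigma$. An entry belongs to at most two trials with distinct targets. Hence $\ell$ strained trials with distinct targets give

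$$D\ge H+\tfrac\ell2(1-\sigma)^2.\tag{S2}$$

In particular, $p$ of them give $D>H+1$. We also use three observations.

**(O1)** A marked trial or nonisolated step that shares at most one entry with earlier supports is strained. Indeed, later isolated steps avoid it, so $z^0$ has norm at most $|w_1|$ there.

**(O2)** Suppose that $k\ge2m$ or that a window has no self-return. An entry of a return in that window can lie in an earlier support only if its cue end was itself recalled by a return. Otherwise the cue end first appeared at most $m$ steps ago, which would force the target to occur in the preceding $2m$ steps of the window. Thus the first return of the window is isolated, and the second is isolated or strained.

**(O3)** In patterns without marked trials, appending a step cannot lower $D$. Adding to one window a second window that shares an item with it raises $D$ by at least 1, because its first step onto a shared item is isolated.

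**Lemma 4.** *Two windows without self-returns that have $\ell\ge m$ common items have $D\ge2\gamma$. The inequality is strict if $\ell>K$.*

*Proof.* Each entry $e$ lies in $n_e\le2$ steps. For a step $s$, let $\rho_s$ be the sum of its squared weights on shared entries. The Cauchy–Schwarz inequality gives

$$\sum_{e\in s}\frac{z_e^2}{n_e}\ge\frac1{1+\rho_s},$$

with equality only if $z_e=n_ew_d/(1+\rho_s)$ on its entry of weight $w_d$.

Steps onto noncommon items have $\rho_s=0$. In each window, the step onto its $i$th common item has $\rho_s\le r_{\min(i-1,m)}$, by Eq. (3). Summing over the steps gives

$$D\ge\sum_{i=0}^{m-1}\Big(\frac2{1+r_i}-1\Big)=2\gamma.$$

Suppose that equality holds and $\ell>K$. The step onto the $i$th common item then has exactly $\min(i-1,m)$ shared entries. So the common items are consecutive in both windows. In either order, the shared entries form the graph joining common items at most $m$ places apart.

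This graph has exactly two vertices of degree $m$, the first and the last. By the equality condition, $|z_e|$ has a unique maximum among shared entries, on the entry between the first two items. The two windows therefore have the same first and the same last common item.

Delete the first item and apply the degree argument again, for as long as at least $m+2$ items remain. The two orders agree on at least $\ell-m-1\ge k+1$ consecutive items. This is impossible by time $\kappa$. ∎

**Lemma 5.** *In Case A, a window with a self-return has $D\ge\alpha$. If $D=\alpha$, the first self-return goes back $i\in\{3,4\}$ steps, where $\beta_i=\alpha$. The only possible further self-return then comes immediately afterward and closes a cycle of length $i$ at time $\kappa$.*

*Proof.* Cut the window at its first self-return. If that step goes back five or more steps, it is isolated and $D=1>\alpha$.

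Otherwise, number the items in order so that the return is to item 1. Put $c=ab$, so $|c|<1/2$. Write $(y,y')\to j$ for the trial with cue $(y,y')$ and target $j$. In the minimizers below, all unlisted steps have entries $(a,b)$.

*Three steps back.* The coefficient vector of $(2,3)\to1$ has inner product $c$ with those of the steps onto 2 and onto 3. The Lagrange multipliers are $\mu$ for these two steps and $\nu$ for the return, where $\mu+c\nu=2c\mu+\nu=1$. Both are positive, and

$$\mu=\frac{1-c}{1-2c^2},\qquad\nu=\frac{1-2c}{1-2c^2},\qquad D=2\mu+\nu-2=\beta_3.$$

The minimizer has

$$z_{02}=\mu b,\quad z_{12}=\mu a+\nu b,\quad z_{23}=\mu a,\quad z_{13}=\mu b+\nu a.\tag{S3}$$

If items 1 and 2 are the initial items, one constraint is absent and $D=(1-c)/(1+c)$. This exceeds $\alpha$, since it exceeds 1 for $c<0$ and exceeds $1-2c>\beta_3$ for $c>0$.

*Four steps back.* The return $(3,4)\to1$ overlaps only the step onto 3, with inner product $b^2$. Thus $D=2/(1+b^2)-1=\beta_4$, and the minimizer has

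$$z_{23}=z_{14}=\frac a{1+b^2},\qquad z_{13}=\frac{2b}{1+b^2}.\tag{S4}$$

With (O3), this proves the first two claims. Subsequent steps onto new items add entries $(a,b)$ to the minimizer. The minimizer is unique, so a second self-return preserves $D$ only if its field there is at least 1.

For (S3) we may assume $\lambda>0$. No single term of a field reaches 1, since $az_{12}<\mu+c\nu=1$ and $az_{13}<2c\mu+\nu=1$. Apart from the steps, the trials with two nonzero entries are:

- the closing trial $(3,1)\to2$, with field $\mu(a^2+c)+c\nu>1$;
- $(1,2)\to0$, with field $(1+\mu)c<1$;
- $(1,g)\to3$, if a new item $g$ follows the return, with field $1+c-\mu a^2<1$, because $\mu\ge1-\lambda+\lambda^2>\lambda$;
- other trials going back three steps, with field $2c<1$.

For (S4) we may assume $\lambda<0$. A single term is at most $\max\{a^2,2b^2/(1+b^2)\}<1$. Both terms are positive only for the steps and for the closing trial $(4,1)\to2$, whose field is 1.

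In both cases the closing step repeats the cue $(1,2)$. ∎

**Lemma 6.** *Assume (S1).*

1. *A window has at most one self-return, apart from a closing step in Case A.*
2. *If one of two windows in a pattern has a self-return, they share at most one item. Moreover, no marked trial with its cue in one of them shares an entry with a step of the other.*
3. *Any two windows in a pattern share at most $K$ items.*

*Proof.* Part 1 follows from Lemma 5 in Case A, and from (O2) and (S2) in Case B.

For part 2, put the window with a self-return first. In Case A, any common item gives $D\ge\alpha+1>2\alpha$, by (O3). In Case B, one common item gives $H\ge2$, and a second gives $D>2$ by (O2).

If the marked trial existed in Case B, its cue would contain the only common item. Its other entries would join items lying in different windows only. It would be strained by (O1), again giving $D>2$.

Part 3 follows from part 2 and Lemma 4, since $\alpha\le\gamma$. ∎

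### Stale steps are sparse

**Lemma 7.** *On $\mathcal G$ and (S1), $\tau>\min(T,\kappa)$.*

*Proof.* Suppose instead that $\tau=T'$. For each of the $C$ stale steps in $(\tau-n,\tau]$, choose an earlier hot trial sharing an entry with it, and call this its *witness*. Apply Lemma 2 to this interval and to the cues of the witnesses. Let $M$ be the window containing the interval. The target of every witness is an item of $M$, so we obtain a pattern.

First consider stale steps $t$ whose witness has its cue in $M$. Discard those for which one of $x_{t-2m},\dots,x_t$ lies in $M$ and is recalled twice there. By Lemma 6, at most $4(2m+1)$ are discarded.

For a remaining step, the cue of the witness cannot contain $x_t$. The witness is therefore $(s,x_t)$ with $t-m<s<t$. It overlaps no step of $M$ other than $t$, and it misses the entry of weight $w_1$ in that step. So it is strained in the pattern consisting of $M$ and these witnesses. By (S1) and (S2), there are fewer than $p$ such steps.

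More than $p(K+1)(2mK+1)$ stale steps thus have witnesses with cues in other windows. By Lemma 6, neither $M$ nor those windows have self-returns.

Choose $p+1$ of these steps $t_i$ successively. Let $W_i$ be the window containing the cue of the $i$th witness, and let $U_i$ consist of the items of $W_i$ and the target of that witness. Each $U_i$ contains at most $K+1$ items of $M$. We can therefore choose $t_i$ more than $mK$ steps away from every occurrence in $M$ of an item of $U_{<i}=U_1\cup\dots\cup U_{i-1}$. The $W_i$ are distinct, because $W_i$ contains an item $y_i$ recalled in $M$ within $m$ steps of $t_i$.

Consider the pattern ordered as $M$, $W_1$, first witness, $W_2$, second witness, and so on. It has $q=p+2$ windows. Each $W_i$ has an isolated return, by (O2). Since $H\le D\le p+2$, at least $p$ of them have exactly one. Fix such a $W_i$.

By (O2), each return of $W_i$ after the first is joined to an earlier return by an entry of an earlier support. The returned items thus form a connected graph containing $y_i$. Each edge of this graph belongs to a step of $M$ or has both ends in $U_{<i}$.

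Edges of the first kind lead from $y_i$ to at most $K$ items, all recalled in $M$ within $mK$ steps of $t_i$. None of these lies in $U_{<i}$, so they are all the returned items.

If $W_i$ has a second return, that step is strained by (O2). Otherwise the target of the witness lies outside $W_i$, and all its cue items except $y_i$ first appear in $W_i$. The witness is then strained by (O1). In either case we have a strained trial with target in $U_i\setminus U_{<i}$.

There are $p$ such trials with distinct targets. Hence $D>H+1\ge p+2$, contradicting (S1). ∎

Thus $T'=\min(T,\kappa)$ whp.

### Solution of the recall model: lower bound

Suppose a cue repeats by time $T'$, and cover its two occurrences using Lemma 2. On (S1), Lemmas 4–6 leave two possibilities:

- They lie in one window. Then we are in Case A, $D=\alpha$, and a short cycle closes.
- They lie in two windows without self-returns. Then $D\ge2\gamma$.

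Both give $D\ge q\alpha$. By Lemma 3, whp no cue repeats by time $L^{\alpha-\varepsilon}$, for any fixed $\varepsilon>0$. If $\gamma>1$, both possibilities are excluded by (S1), so whp no cue repeats by time $T$.

A pair of times carrying the same item can be covered by one window with $D\ge\alpha$ or by two windows with $D\ge1$. For $T_1\le L^{1-\varepsilon}$, Lemma 3 therefore gives

$$\mathbb E\,\#\{s<t\le\min(T_1,T'):x_s=x_t\}\le\big(T_1L^{-\alpha}+T_1^2L^{-1}\big)L^{o(1)}=o(T_1).\tag{S5}$$

Taking $T_1=L^{\alpha-\varepsilon}$ shows that $R\ge\frac12L^{\alpha-\varepsilon}$ whp. This proves the lower bounds and settles the case $\gamma=1$.

### Solution of the recall model: complete recall

Let $\gamma>1$, and take $\theta=1+\eta$ with $2\eta<w_m^2$. The following hold whp up to time $T$:

- All cues are distinct, and at most $C(T/n+1)$ steps are stale.
- No item is recalled by more than $L^{2\eta}$ fresh steps. Indeed, Lemma 1 bounds the $\ell$th factorial moment of this number by $L^{\ell\eta+o(1)}$. Take $\ell>1/\eta$ and a union bound over the items.
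- Only $o(T)$ fresh steps have field above $1+\eta/4$, again by Lemma 1.

Keep the times at which the step and its $m$ predecessors are fresh and the field is at most $1+\eta/4$. Since $n$ is large, we obtain at least $T/2$ distinct cues, each with winning field at most $1+\eta/4$. Every item belongs to at most $mL^{2\eta}$ of them.

Fix a noninitial item $g$. Condition on the initial items and on all entries not touching $g$. They determine the search on the list without $g$, which agrees with the true search until $g$ is recalled. Suppose this reduced search has a family of cues as above.

Partition the items into $m$ classes so that at least a fraction $m^{-m}$ of these cues have their item of weight $w_d$ in class $d$, for every $d$. Such a partition exists, because a uniformly random one achieves this fraction on average. Keep only those cues.

Call an item $y$ of class $d$ *favorable* if

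$$\operatorname{sign}(w_d)Z_{yg}>(1+\eta/4)|w_d|.$$

These events are independent. If all items of some kept cue are favorable, then $g$ is recalled by time $T$.

We use Janson's inequality (Alon and Spencer, 2016, Chapter 8). Suppose each event in a family requires all of a given set of independent indicators to equal one. Then the probability that none occurs is at most $e^{-\Lambda+\Delta}$. Here $\Lambda$ is the sum of their probabilities, and $\Delta$ is the sum of joint probabilities over distinct overlapping pairs.

In our setting,

$$\Lambda\ge L^{1+\eta-(1+\eta/4)^2-o(1)}\ge L^{\eta/3}.$$

Each kept cue overlaps at most $m^2L^{2\eta}$ others, and each of those contains an item that it lacks. Hence

$$\Delta\le\Lambda\,m^2L^{2\eta-w_m^2}=o(\Lambda).$$

So $g$ is missed with conditional probability at most $\exp(-\frac12L^{\eta/3})$. A union bound over $g$ gives $R=L$ whp.

### Solution of the recall model: upper bound

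Let $\alpha<\theta<1$. We show that $\kappa\le T$ whp. This suffices, because $\theta$ can be taken arbitrarily close to $\alpha$.

Put $J=k+3m$ and fix a small $\delta>0$. A *block* is an interval of $2J+1$ times in $(n,T']$. Call one block, or a pair of blocks more than $3n$ apart, *plain* if:

(a) its items are each recalled only once up to its last time;

(b) every entry between its items is within $\delta$ of its *typical value*, which is $w_d$ for items $d\le m$ steps apart and zero otherwise;

(c) no cue made of its items, omitting the first $m$ of each block, gives a field above $1+\delta$ to an outside item.

**Most blocks are plain.** By (S5), whp only $o(T)$ blocks contain, or are preceded within $n$ steps by, an item recalled twice by time $T'$. Cover any other block, or pair of such blocks, using Lemma 2. The windows end with the blocks and have no returns. Their entrance supports avoid the block items.

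Repeat the proof of Lemma 3, adding to $E$ all entries that touch a block item. The body supports are disjoint. Conditional on their fields being at least $u$, property (b) fails with probability at most $L^{-\delta^2+o(1)}$. The entries in (c) are unconstrained, so (c) fails with probability $O(L^{1-(1+\delta)^2})$.

The expected number of failures is therefore $o(T)$ for blocks and $o(T^2)$ for pairs. Outside an event of probability $o(1)$,

$$\kappa>T\ \Longrightarrow\ \text{there are at least }T/2\text{ plain blocks and }T^2/4\text{ plain pairs}.\tag{S6}$$

**Three traps.** We now prescribe a continuation of the path that closes a cycle, together with some *designated* steps and values $z^*$ on the union $F$ of their supports. On the other entries between block items, let $z^*$ be the typical value. Two properties are needed:

- Every designated step has field at least 1 at $z^*$.
- Every other trial with cue and target in the blocks has field below 1 at $z^*$, unless it is a step of the prescribed path.

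*Short cycles.* If $\alpha=\beta_i$ with $i\in\{3,4\}$, label the last $i$ items of a plain block $1,\dots,i$, and continue with $1,2$. Designate these two new steps and the original steps onto $2,\dots,i$. Take $z^*$ from (S3) or (S4). Both properties were checked in the proof of Lemma 5. The squared norm on $F$ exceeds its typical value by $\beta_i$.

*Long cycles.* If $\alpha=\gamma$, take a plain pair. Give the earlier block positions $-J,\dots,J$ and the later block positions $-2J,\dots,0$. Continue the later block with the items at positions $1,\dots,k$. There are now two routes, which merge at position 1.

Designate the steps onto positions $1,\dots,m$ on both routes. In the step onto position $i$, give the entry of weight $w_d$ the value

$$\frac{2w_d}{1+r_{i-1}}\quad(d<i),\qquad\frac{w_d}{1+r_{i-1}}\quad(d\ge i).$$

The entries with $d<i$ are shared by the two routes. Each designated field equals 1. The squared norm on $F$ exceeds its typical value by $\sum_{i=1}^m2/(1+r_{i-1})-m=2\gamma$. The competing targets in the blocks are of three kinds.

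- *The target is $s\ge1$ places ahead of the prescribed one.* Let $y_d$ be its entry with the item $d$ places before it on the route, with $y_d=0$ for $d>m$. The $|y_d|$ are nonincreasing and $\sum_d|w_dy_d|=1$. Its field is at most $\sum_d|w_dy_{d+s}|<1$.
- *The target is off the route, at a position $l\le0$.* Its nonzero entries with the cue equal $w_{h-l}/(1+r_{h-1})$, for distinct cue positions $h\ge1$. Either there are fewer than $m$ of them or some $h$ is at least 2. Their norm is thus below 1, and so is the field.
- *The target is behind on the route.* In Case B it is excluded or has field zero. In Case A, $\alpha=\gamma$ implies $\lambda\le\lambda_+<1/3$, and the field is at most $\max(3ab,b^2)<1$.

**Switching.** Fix a path up to the end of a plain block or pair, and fix the positions of the blocks. Replace $Z_F$ by any values within $\delta$ of $(1+2m\delta)z^*_F$, coordinate by coordinate.

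For small $\delta$ and large $L$, the designated steps now have fields above $1+\delta$, while the competing trials within the blocks have fields below $u$. By (c), the designated steps win.

By (a), every trial meeting $F$ has its cue and target in the blocks. The other original steps have unchanged fields of at least $u$, so they still win. In the long trap, the steps onto positions $m+1,\dots,k$ also win on the second pass, because their cues and their outside competitors are unchanged.

The modified search therefore follows the original path and then the prescribed continuation. Its time $\kappa$ is the end of that continuation, since the last original item was new. Its trajectory determines the original path and the positions of the blocks. The modified events are thus disjoint.

A box of radius $\delta$ around $z$ has probability $L^{-|z|^2+O(\delta)}$. Condition on everything except $Z_F$ and use (b). Each original event then has probability at most $L^{q\alpha+O(\delta)}$ times that of its modified event, where $q=1$ for the short traps and $q=2$ for the long trap.

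Summing, the expected number of plain blocks (if $q=1$) or plain pairs (if $q=2$) is at most $L^{q\alpha+O(\delta)}$. By (S6),

$$\Pr(\kappa>T)\le L^{q(\alpha-\theta)+O(\delta)}+o(1),$$

which tends to zero for small enough $\delta$. This proves the upper bounds and completes the proof of Theorem 2.

### Length of the final cycle

In Case A, the first repeated cue occurs at time $\kappa$, and $\kappa\le T$ whp.

If $\lambda<\lambda_-$ or $\lambda>\lambda_+$, then $\alpha<\gamma$. By (S1) and Lemmas 4 and 6, the two occurrences of the cue lie in one window. Lemma 5 gives a cycle of length four or three, respectively.

If $\lambda_-<\lambda<\lambda_+$, then $\alpha=\gamma<\min(\beta_3,\beta_4)$, so self-returns are excluded. The two occurrences lie in two windows with $D\ge2\gamma$, whose starting times differ by the cycle length plus $O(1)$.

There are $O(L^{2\gamma-\varepsilon})$ pairs of times below $L^{\gamma+\varepsilon}$ that differ by at most $L^{\gamma-2\varepsilon}+O(1)$. By Lemma 3, whp none of them starts such a pattern. The cycle length therefore lies between $L^{\gamma-2\varepsilon}$ and $L^{\gamma+\varepsilon}$ whp, for every small $\varepsilon>0$. This completes the proof of Theorem 1. ∎
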